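\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Deriving the Low-Pass Filter of Higher Order Langevin Dynamics by Counting Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Diffusion models based on Higher-Order Langevin Dynamics (HOLD) place a chain of auxiliary variables between the score and the data. Sterling, Bugallo, and Tirer showed that, under critical damping, this chain acts on the score as an explicit low-pass filter. Their proof uses Laplace transforms, Cramer's rule, and residues, together with a separate theorem on the spectrum of the drift matrix. In this paper, we give an elementary proof for every model order that takes about a page, including the spectral result. The main observation is that the drift matrix, after a shift and a rescaling of coordinates, is a difference operator that lowers the degree of even polynomials. The shifted matrix is therefore nilpotent, and the filter is a single term of its exponential series. No transforms, determinants, or combinatorial identities are needed. The proof also restores a factor $1/(n-1)!$ that is missing from the original statement for model order $n$.
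\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process with the help of a learned score function \citep{sohl,ho,song}. They sometimes output copies of their training images \citep{carlini}, which raises the question of how the choice of dynamics controls the influence of the score on a sample. One such choice is to let the score act through auxiliary variables. \citet{dockhorn} used one auxiliary variable, \citet{hold} used more in Higher-Order Langevin Dynamics (HOLD), and \citet{nold} gave critically damped parameters for every order $n$. Recently, \citet{source} observed that HOLD models memorize less as $n$ grows. Their main theorem, Theorem~1 of that paper, says that the score reaches the data variable only through convolution with a multiple of $t^{n-1}\exp(-t\sqrt{2n-3})$.

The only proof of this theorem that we know of is the original one, and it has two parts. The first part takes the Laplace transform of the dynamics, solves for the data variable by Cramer's rule, and returns to the time domain by the residue and convolution theorems. The second part, which is cited, is that the drift matrix has just one eigenvalue. This is where the particular values of the parameters matter. \citet{nold} prove it by solving a two-index recurrence for the coefficients of the characteristic polynomial in terms of ratios of binomial coefficients.

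The same spectral fact is known in matrix theory, where the drift matrix, up to similarity, is called a Schwarz matrix. The existence of a Schwarz matrix with characteristic polynomial $(s+1)^n$ follows from \citet{wall}. \citet{dft} compute its entries by evaluating Hankel determinants. They also identify its leading characteristic polynomials with the Jacobi polynomials $P_k^{(-n,n)}$, which gives another route to the spectrum if the recurrence and explicit form of those polynomials are granted. The same entries occur in the continued fraction of Euler and Lagrange for $((1+z)^n-(1-z)^n)/((1+z)^n+(1-z)^n)$. Each of these routes rests on an exact formula for a whole family of polynomials, determinants, or remainders.

In this paper, we simplify both parts. First, we obtain the spectral fact by looking only at the leading term of a polynomial, so that no such formula has to be found or verified. Then, we read off the filter from one entry of a matrix exponential, without leaving the time domain. Finally, we show that the constant printed in the original theorem must be divided by $(n-1)!$.

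Several ingredients are borrowed. The time-domain step is standard linear systems theory \citep{kailath}. \citet{source} use an integrating factor for first-order diffusion, and the terminating exponential series appears in \citet{nold}. Our rescaled matrix is displayed, up to signs, at the end of Section~2 of \citet{dft}, where its spectrum is deduced from the Hankel computation. Finding tridiagonal spectra by triangularization, or by an action on polynomials, is familiar from Sylvester--Kac matrices \citep{holtz,dt}, and our operator has the same general form as the Wilson and Racah difference operators \citep{kls}. Our contribution is the degree-lowering argument for this matrix, which we have not found elsewhere, and the short proof of the filter theorem that results.

\section{Background}
\label{sec:background}

\subsection{The HOLD sampling equation}

Fix a model order $n\ge2$ and a parameter $L^{-1}>0$. The state $\mathbf{u}_t=\operatorname{vec}(\mathbf{x}_t,\mathbf{v}^{(1)}_t,\ldots,\mathbf{v}^{(n-1)}_t)$ consists of $n$ blocks in $\mathbb{R}^d$, the first of which is the data variable. The drift matrix is the $n\times n$ tridiagonal matrix
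\[
\mathbf{F}=\begin{pmatrix}
0&\gamma_1&&\\
-\gamma_1&\ddots&\ddots&\\
&\ddots&0&\gamma_{n-1}\\
&&-\gamma_{n-1}&-\xi
\end{pmatrix}.
\]
Let $\mathbf{e}_1,\ldots,\mathbf{e}_n$ be the standard basis of $\mathbb{R}^n$. In the forward process, noise of amplitude $\sqrt{2\xi L^{-1}}$ enters the last block only. The associated ordinary differential equation (ODE) for sampling, with a score model $\mathbf{s}_\theta$ taking values in $\mathbb{R}^d$, is
\begin{align}
\frac{d\mathbf{u}_t}{dt}=(\mathbf{F}\otimes\mathbf{I}_d)\,\mathbf{u}_t-\xi L^{-1}\,\mathbf{e}_n\otimes\mathbf{s}_\theta(\mathbf{u}_t,t).
\label{eq:ode}
\end{align}
A solution on $[0,T]$ means an absolutely continuous path that satisfies \eqref{eq:ode} almost everywhere. The equation itself then makes $t\mapsto\mathbf{s}_\theta(\mathbf{u}_t,t)$ integrable, and we assume nothing more about the score. Convolution in time is written $(f*g)_t=\int_0^t f_{t-\tau}\,g_\tau\,d\tau$.

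The \emph{natural response} is the data variable obtained from the same initial state with the score set to zero:
\[
\mathbf{x}^{\mathrm{natural}}_t=\left(\mathbf{e}_1^\top\exp(\mathbf{F}t)\otimes\mathbf{I}_d\right)\mathbf{u}_0.
\]
\citet{source} specify this same function through its Laplace transform.

\subsection{The critically damped parameters}

As in \citet{source}, we use the parameters of \citet{nold}:
\begin{align}
\lambda=\sqrt{2n-3},\qquad \xi=n\lambda,\qquad
\gamma_{n-j}=\lambda\sqrt{\frac{n^2-j^2}{4j^2-1}}\quad(1\le j\le n-1).
\label{eq:params}
\end{align}
We write $\bar\gamma=\gamma_1\cdots\gamma_{n-1}$. Equation \eqref{eq:params} serves only as a definition here. No property of these parameters is taken from earlier work.

\section{Theoretical Analysis}
\label{sec:analysis}

This section states the nilpotency lemma and the filter theorem, and then compares the resulting constant with the published one.

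\subsection{The shifted drift lowers polynomial degree}

The following lemma contains all that we need to know about critical damping. Its statement is known \citep{dft,nold}, and the simplification lies in its proof.

\begin{lemma}\label{lem:nilpotent}
With the parameters \eqref{eq:params}, $(\mathbf{F}+\lambda\mathbf{I})^n=\mathbf{0}$.
\end{lemma}

The proof is in Appendix~\ref{pf:nilpotent}. It regards the $n$ coordinates, reversed and rescaled, as the values of an even polynomial $p(z)$ at $z=\frac12,\frac32,\ldots,n-\frac12$. The friction term $-\xi$, which looks like an exception to the pattern of $\mathbf{F}$, then comes from the reflection $p(-\frac12)=p(\frac12)$. The whole matrix is described by one difference formula, and $\mathbf{F}/\lambda+\mathbf{I}$ visibly lowers the degree. For instance, when $n=3$ it acts by
\[
z^4\mapsto4z^2+9,\qquad z^2\mapsto4,\qquad 1\mapsto0.
\]

\subsection{The filter is one term of an exponential series}

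We can now state Theorem~1 of \citet{source}, with its constant corrected.

\begin{theorem}\label{thm:filter}
Let $n\ge2$, take the parameters \eqref{eq:params}, and set
\[
h^{(n)}_t=-\bar\gamma\,n\sqrt{2n-3}\,L^{-1}\,\frac{t^{n-1}}{(n-1)!}\,\exp\!\left(-t\sqrt{2n-3}\right).
\]
Then every solution of \eqref{eq:ode} on $[0,T]$ satisfies
\[
\mathbf{x}_t=h^{(n)}_t*\mathbf{s}_\theta(\mathbf{u}_t,t)+\mathbf{x}^{\mathrm{natural}}_t,\qquad 0\le t\le T.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:filter}. The score enters at coordinate $n$ and the data sit at coordinate $1$, so the filter is a multiple of the $(1,n)$ entry of $\exp(\mathbf{F}t)$. When this entry is expanded in powers of $\mathbf{F}+\lambda\mathbf{I}$, the powers below $n-1$ contribute nothing because the matrix is tridiagonal. The powers above $n-1$ vanish by Lemma~\ref{lem:nilpotent}. Exactly one term remains.

Since no Laplace transform is taken, the trajectory need not be extended beyond time $T$ or satisfy a growth bound. The low-pass property follows by integrating the kernel:
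\[
\left|\int_0^\infty h^{(n)}_t e^{-i\omega t}\,dt\right|
=\frac{\bar\gamma\,\xi L^{-1}}{(\omega^2+2n-3)^{n/2}},
\]
which decays like $|\omega|^{-n}$.

\subsection{The factorial is necessary}

The kernel printed in \citet{source} is $(n-1)!\,h^{(n)}_t$. It agrees with ours for $n=2$. For $n\ge3$ the printed identity is false, as Appendix~\ref{pf:constant} shows with a constant score. The discrepancy comes from the residue at a pole of order $n$, where the original proof omits the factor $1/(n-1)!$. The correction changes the gain of each filter but not its shape, so the low-pass interpretation given in that paper stands.

\section{Conclusion}

The HOLD filter theorem follows from two facts about the shifted drift matrix: it is tridiagonal, and it lowers the degree of even polynomials. Together they give the kernel and its exact constant for every order, dimension, and score model. Our scope is limited to this theorem. As in the original, the identity holds along a given trajectory and does not solve the nonlinear sampling equation, and we make no new claim about memorization in trained models. It may be worth asking whether other difference operators on polynomials yield useful drift matrices with prescribed filters.

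\appendix

\section{Technical Proofs}

Appendices~\ref{pf:nilpotent} and~\ref{pf:filter} form the complete proof. Appendix~\ref{pf:constant} concerns only the published constant.

\subsection{Proof of Lemma \ref{lem:nilpotent}}
\label{pf:nilpotent}

\begin{proof}
For $p$ in the space $V=\operatorname{span}\{1,z^2,\ldots,z^{2n-2}\}$, define
\[
(\mathcal{A}p)(z)=\left(n-\tfrac12\right)\frac{p(z+1)-p(z-1)}{2z}-\frac{p(z+1)+p(z-1)}{2}.
\]
The first fraction has an odd numerator, so it is an even polynomial of lower degree than $p$. The second fraction is even and has the same leading term as $p$. Hence $\mathcal{A}+I$ maps $V$ into itself, kills constants, and lowers every other degree by at least two. Therefore $(\mathcal{A}+I)^n=0$, and it remains to show that $\mathbf{F}/\lambda$ represents $\mathcal{A}$ in some basis.

An element of $V$ is a polynomial of degree less than $n$ in $z^2$, so the values $p_j=p(j+\frac12)$, $0\le j\le n-1$, are coordinates on $V$. Substituting $z=j+\frac12$ gives
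\[
(\mathcal{A}p)_j=\frac{(n-1-j)\,p_{j+1}-(n+j)\,p_{j-1}}{2j+1}.
\]
At $j=0$ we have $p_{-1}=p_0$ by evenness, and at $j=n-1$ the coefficient of $p_n$ is zero. Thus the matrix $\mathbf{A}$ of $\mathcal{A}$ in these coordinates is tridiagonal, its diagonal is $(-n,0,\ldots,0)$, and
\[
A_{j-1,j}\,A_{j,j-1}=-\frac{n-j}{2j-1}\cdot\frac{n+j}{2j+1}=-\frac{\gamma_{n-j}^2}{\lambda^2},\qquad 1\le j\le n-1.
\]
Let $\mathbf{B}$ be $\mathbf{F}/\lambda$ with its rows and columns in reverse order, indexed from $0$. It is tridiagonal, with the same diagonal as $\mathbf{A}$ and the same nonzero products of opposite off-diagonal entries. So the two differ by a rescaling of coordinates: $\mathbf{B}=\mathbf{C}^{-1}\mathbf{A}\mathbf{C}$, where $\mathbf{C}$ is diagonal with $c_0=1$ and $c_j=c_{j-1}B_{j-1,j}/A_{j-1,j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}
\label{pf:filter}

\begin{proof}
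Multiply \eqref{eq:ode} by $\exp(-\mathbf{F}t)\otimes\mathbf{I}_d$, integrate from $0$ to $t$, and solve for $\mathbf{u}_t$. The first block of the result is
\begin{align}
\mathbf{x}_t=\mathbf{x}^{\mathrm{natural}}_t-\xi L^{-1}\int_0^t\big[\exp(\mathbf{F}(t-\tau))\big]_{1,n}\,\mathbf{s}_\theta(\mathbf{u}_\tau,\tau)\,d\tau.
\label{eq:variation}
\end{align}
Put $\mathbf{N}=\mathbf{F}+\lambda\mathbf{I}$. The entry $[\mathbf{N}^k]_{1,n}$ is a sum of products $N_{1,i_1}N_{i_1,i_2}\cdots N_{i_{k-1},n}$. Since $\mathbf{N}$ is tridiagonal, consecutive indices in a nonzero product differ by at most one. For $k<n-1$ there is no such product, and for $k=n-1$ the only one is $N_{1,2}\cdots N_{n-1,n}=\bar\gamma$. For $k\ge n$, Lemma~\ref{lem:nilpotent} gives $\mathbf{N}^k=\mathbf{0}$. Hence
\begin{align}
\big[\exp(\mathbf{F}t)\big]_{1,n}=e^{-\lambda t}\sum_{k\ge0}\frac{t^k}{k!}\,[\mathbf{N}^k]_{1,n}=\bar\gamma\,\frac{t^{n-1}}{(n-1)!}\,e^{-\lambda t}.
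\label{eq:corner}
\end{align}
Substituting \eqref{eq:corner} into \eqref{eq:variation}, with $\xi=n\lambda$ and $\lambda=\sqrt{2n-3}$, proves the theorem.
\end{proof}

\subsection{Verification of the Constant}
\label{pf:constant}

Take $d=1$ and $\mathbf{u}_0=\mathbf{0}$, so that the natural response vanishes, and take $\mathbf{s}_\theta\equiv1$. Differentiating \eqref{eq:ode} repeatedly gives
\[
\left.\frac{d^n x_t}{dt^n}\right|_{t=0}=-\xi L^{-1}[\mathbf{F}^{n-1}]_{1,n}=-\bar\gamma\,\xi L^{-1}.
\]
On the other hand, convolving a kernel $c\,t^{n-1}e^{-\lambda t}$ with the constant $1$ gives $c\,t^n/n+O(t^{n+1})$, whose $n$th derivative at zero is $c\,(n-1)!$. This forces $c=-\bar\gamma\,\xi L^{-1}/(n-1)!$ and rules out the printed value $c=-\bar\gamma\,\xi L^{-1}$ for every $n\ge3$.

As a second check, for $n=3$ we have $\bar\gamma=2\sqrt2$, and \eqref{eq:corner} equals $\sqrt2\,t^2e^{-\sqrt3\,t}$. This agrees with the corner entry of the matrix $\exp(\mathbf{F}t)$ that \citet{source} display in the proof of their Proposition~2.

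\end{document}
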